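\documentclass[a4paper,11pt,aps,pra,notitlepage,tightenlines]{revtex4-1}

\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator*{\ext}{ext}
\newcommand{\id}{1}
\newcommand{\wH}{\widetilde{H}}
\newcommand{\wD}{\widetilde{D}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{\LARGE The asymptotic joint range of the quantum conditional R\'enyi entropies related by duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Petz and the sandwiched R\'enyi divergence give rise to four conditional entropies. Since the work of Tomamichel, Berta and Hayashi, these are known to be linked by three duality relations, eight inequalities and three uncertainty relations. We show that this list is complete on the range of orders covered by the duality relations. Together with data-processing, convexity and continuity in the order, and elementary dimension bounds, it implies every linear inequality between the entropies of $A$ given $B$, the entropies of $A$ given $C$, and $\log|A|$. In fact, at finitely many orders different from one, any values allowed by these constraints are attained by a state up to an additive constant that depends only on the orders. An analogous statement holds for two mutually unbiased measurements. As applications we obtain, for orders above two, the optimal coefficient in the third uncertainty relation and the optimal dimension exponent in the Minkowski trace inequality of Carlen and Lieb.
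\end{abstract}

\maketitle

\section{Introduction}

Quantum information theory works with several inequivalent versions of the conditional R\'enyi entropy, since different tasks are governed by different versions. An argument thus often has to pass from one of them to another, and one would like to know what this passage must cost. We recall what is needed here and refer to~\cite{book,review} for the wider picture.

All systems are finite-dimensional and logarithms are binary. We write $|A|$ for the dimension of $A$ and $\pi_A$ for its maximally mixed state. Powers of positive operators are taken on the support. For $\alpha\in(0,1)\cup(1,\infty)$, a state $\rho$, and $\sigma\geq0$ whose support contains that of $\rho$, the Petz~\cite{petz86} and the sandwiched~\cite{lennert13,wilde13} R\'enyi divergence are
\begin{align}
D_\alpha(\rho\|\sigma):=\frac{\log\tr\{\rho^\alpha\sigma^{1-\alpha}\}}{\alpha-1},\qquad
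\wD_\alpha(\rho\|\sigma):=\frac{\log\tr\big\{\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\big\}}{\alpha-1}.
\end{align}
Each of them yields two conditional entropies. Tomamichel, Berta and Hayashi~\cite{tbh} found a duality relation that joins a Petz entropy to a sandwiched one, adding to the two dualities known from~\cite{tcr09} and~\cite{lennert13,beigi13}. From the three dualities they obtained a list of eight inequalities between the four entropies, and a third uncertainty relation next to those of~\cite{coles12,lennert13}.

We ask whether anything is missing from this list. Each of its relations compares two entropies. There is no evident reason why there should not be further ones that involve all four entropies, many orders, the dimension, and two observers at the same time.

Some further relations have indeed appeared. Iten, Renes and Sutter~\cite{irs17} compared Petz and sandwiched entropies of equal order at the price of a dimension term. Rubboli, Goodarzi and Tomamichel~\cite{rgt24} placed the four entropies in a three-parameter family and proved duality, monotonicity in the parameters, and chain rules for it. Goodarzi, Bao and Tomamichel~\cite{gbt26} then determined where this family obeys data-processing and showed that its duality is unique. The descriptions of joint ranges that we know of concern other settings: R\'enyi entropies of one distribution~\cite{harremoes09}, two orders of the classical conditional entropy~\cite{sakai17}, and the unconditional entropies of the marginals of a multipartite state at one fixed order~\cite{lmw13}.

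Our answer is that nothing is missing, apart from convexity and continuity in the order and elementary dimension bounds. For the orders at which the three dualities are stated (Table~\ref{tab}), the known constraints describe the joint range of the entropies of $A$ given $B$ and of $A$ given $C$. At finitely many orders $\alpha\neq1$ the description is accurate up to an additive constant (Theorem~\ref{thm:main}). It therefore determines all linear inequalities, including those that involve $\alpha=1$ (Theorem~\ref{thm:linear}). The range includes orders at which data-processing fails~\cite{carlenlieb,bft17}, and we find out by how much it can fail. We place no bound on $|B|$ or $|C|$, and we do not treat relations that split $A$ into parts, such as chain rules.

The proof uses branches of small probability to adjust R\'enyi entropies, an idea that also underlies the work of Linden, Mosonyi and Winter~\cite{lmw13}. Here such a branch can be hidden from or revealed to the conditioning system, and likewise for the purifying system. These four possibilities match the four entropies, and they saturate the eight inequalities.

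\section{Profiles of Quantum Conditional R\'enyi Entropies}

For a state $\rho_{AB}$, and with suprema over states $\sigma_B$, the four entropies are
\begin{align}
H_\alpha^\downarrow(A|B)&:=-D_\alpha(\rho_{AB}\|\id_A\otimes\rho_B), &
H_\alpha^\uparrow(A|B)&:=\sup_{\sigma_B}-D_\alpha(\rho_{AB}\|\id_A\otimes\sigma_B),\\
\wH_\alpha^\downarrow(A|B)&:=-\wD_\alpha(\rho_{AB}\|\id_A\otimes\rho_B), &
\wH_\alpha^\uparrow(A|B)&:=\sup_{\sigma_B}-\wD_\alpha(\rho_{AB}\|\id_A\otimes\sigma_B).
\end{align}
At $\alpha\in\{0,1,\infty\}$ they are defined as limits. They are non-increasing in $\alpha$ and invariant under local isometries, and by~\cite[Lem.~1]{tbh},
\begin{align}
H_\alpha^\uparrow(A|B)=\frac{\alpha}{1-\alpha}\log\tr\Big\{\big(\tr_A\{\rho_{AB}^\alpha\}\big)^{1/\alpha}\Big\}.\label{eq:sibson}
\end{align}

The relations between them become affine in the variable
\begin{align}
\xi:=\frac{\alpha}{1-\alpha}.
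\end{align}
(Similar coordinates are used in~\cite{dupuis15,rgt24}.) We label an entropy by its \emph{type} $ij\in\{0,1\}^2$, where $i=1$ stands for the down arrow and $j=1$ for the Petz divergence. Its value at $\xi$ is denoted $P^{ij}_{A|B}(\xi)$. The four functions, on the domains $\Xi^{ij}_+\cup\Xi^{ij}_-$ of Table~\ref{tab}, form the \emph{profile} $P_{A|B}$.

\begin{table}[h]
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
\hline
type & entropy & orders $\alpha$ & $\Xi_+$ ($\alpha<1$) & $\Xi_-$ ($\alpha>1$) & data-processing\\
\hline
$00$ & $\wH^\uparrow_\alpha$ & $[\frac12,\infty]$ & $[1,\infty)$ & $(-\infty,-1]$ & $\alpha\geq\frac12$\\
$10$ & $\wH^\downarrow_\alpha$ & $[0,\infty]$ & $[0,\infty)$ & $(-\infty,-1]$ & $\alpha\geq\frac12$\\
$01$ & $H^\uparrow_\alpha$ & $[0,\infty]$ & $[0,\infty)$ & $(-\infty,-1]$ & $\alpha\leq2$\\
$11$ & $H^\downarrow_\alpha$ & $[0,2]$ & $[0,\infty)$ & $(-\infty,-2]$ & $\alpha\leq2$\\
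\hline
\end{tabular}
\caption{The entropies and orders treated in this paper. The last column, which gives the orders at which a channel on $B$ cannot decrease the entropy~\cite{petz86,frank13,beigi13}, is the condition $|\xi+j|\geq1$.}
\label{tab}
\end{table}

For any four real functions $F=(F^{ij})$ on these domains, define the dual $F^*$ by
\begin{align}
(F^*)^{ij}(\xi):=-F^{ji}(-\xi-i-j).
\end{align}
This is an involution, and it exchanges $\Xi_+$ and $\Xi_-$. The three duality relations~\cite[Thm.~3]{tbh} say that
\begin{align}
P_{A|C}=P_{A|B}^*\qquad\text{if $\rho_{ABC}$ is pure.}\label{eq:dual}
\end{align}

We call $F$ \emph{$[a,b]$-admissible} if it has the following three properties.
\begin{enumerate}
\item[(P1)] Each $F^{ij}$ is continuous, convex on $\Xi^{ij}_+$ and concave on $\Xi^{ij}_-$. All four tend to one finite limit $\bar F$ as $|\xi|\to\infty$.
\item[(P2)] If the type $S$ arises from the type $T$ by changing one $0$ to $1$, then
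\begin{align}
F^S(\xi)\leq F^T(\xi)\ \text{ where both are defined},\qquad F^T(\xi)\leq F^S(\xi-1)\ \text{ for }|\xi|\geq1.\label{eq:eight}
\end{align}
\item[(P3)] All values lie in $[a,b]$, and the functions $(b-F^{00}(\xi))/\xi$ and $(F^{00}(-\xi)-a)/\xi$ are non-increasing for $\xi\geq1$.
\end{enumerate}
The limit $\bar F$ plays the role of the von Neumann entropy. By (P1), each $F^{ij}$ is non-increasing on both half-lines, at least $\bar F$ on $\Xi_+$, and at most $\bar F$ on $\Xi_-$. The shift $\xi\mapsto\xi-1$ is the map $\alpha\mapsto2-\frac1\alpha$, so (P2) consists of the eight inequalities of~\cite[Fig.~1 and Cor.~4]{tbh}. Duality exchanges the two halves of~\eqref{eq:eight}, and $F^*$ is $[-b,-a]$-admissible whenever $F$ is $[a,b]$-admissible.

A pair $(F,G)$ is \emph{$L$-compatible} if both members are $[-L,L]$-admissible and
\begin{align}
(F^*)^{ij}(\xi)\leq G^{ij}(\xi)\qquad\text{whenever }|\xi+j|\geq1.\label{eq:compat}
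\end{align}
This condition is symmetric in $F$ and $G$, and it implies $\bar F+\bar G\geq0$. It is what data-processing leaves of~\eqref{eq:dual} for mixed states.

\begin{lemma}\label{lm:nec}
For every state $\rho_{ABC}$ and every $L\geq\log|A|$, the pair $(P_{A|B},P_{A|C})$ is $L$-compatible. If $A$ is classical, then $P_{A|B}$ is $[0,L]$-admissible.
\end{lemma}

This collects known facts and direct consequences of them; see Appendix~\ref{app}. Our contribution is the converse.

\section{The Joint Range}

An \emph{event} is a quadruple of real numbers $e=(h,r,u,w)$ with $0\leq u,w\leq r$. We call $h$ its \emph{height}. It will describe a branch of probability $2^{-r}$ on which the conditional entropy is $h$. An event defines four parallel lines,
\begin{align}
\ell_e^{ij}(\xi):=h-\xi r-iu-jw.
\end{align}
Since $-\xi\geq i+j$ on $\Xi_-^{ij}$, we have
\begin{align}
\ell_e\leq h\ \text{ on }\Xi_+\qquad\text{and}\qquad\ell_e\geq h\ \text{ on }\Xi_-.\label{eq:harmless}
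\end{align}
The dual event $e^*:=(-h,r,r-w,r-u)$ satisfies $\ell_{e^*}=\ell_e^*$. Throughout, $\ext$ denotes a maximum if $\xi\in\Xi_+$ and a minimum if $\xi\in\Xi_-$.

We first compute the profile of a state that is built from flat branches.

\begin{lemma}\label{lm:flat}
Let $\ket\psi_{ABC}=\sum_{m=1}^N\sqrt{p_m}\ket{\phi_m}$, with unit vectors $\phi_m$ and probabilities $p_m>0$. Assume the following.
\begin{enumerate}
\item[(i)] The marginals $\phi_{m,B}$ are normalized projectors, and any two of them are equal or orthogonal. The same holds for the marginals $\phi_{m,C}$.
\item[(ii)] For $m\neq m'$, both $\tr_{AB}\ket{\phi_m}\bra{\phi_{m'}}$ and $\tr_{AC}\ket{\phi_m}\bra{\phi_{m'}}$ vanish.
\end{enumerate}
Let $d^B_m$ be the rank of $\phi_{m,B}$, let $p_m^B$ be the total probability of the branches with this marginal on $B$, and define $d^C_m$ and $p^C_m$ likewise. Assign to branch $m$ the event
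\begin{align}
e_m:=\Big(\log\frac{d_m^C}{d_m^B},\ \log\frac1{p_m},\ \log\frac1{p_m^B},\ \log\frac{p_m^C}{p_m}\Big).\label{eq:event}
\end{align}
Then $\big|P^{ij}_{A|B}(\xi)-\ext_m\ell^{ij}_{e_m}(\xi)\big|\leq2(|\xi|+1)\log N$ for all types and all $\xi\in\Xi^{ij}_+\cup\Xi^{ij}_-$.
\end{lemma}

\begin{proof}
The orders $0$ and $\infty$ follow by taking limits, so let $0<\alpha<\infty$. Set $t:=1-\alpha=1/(\xi+1)$ and $s:=(1-\alpha)/\alpha=1/\xi$, and abbreviate $\ell_m^{ij}:=\ell_{e_m}^{ij}(\xi)$. Let $b$ and $c$ run over the classes of branches with a common marginal on $B$ and on $C$, respectively.

By (i) and (ii), $\rho_B$ acts on $\phi_m$ as the scalar $p^B_m/d^B_m$, and $\rho_C$ acts as $p^C_m/d^C_m$. As in~\cite{tbh}, the Schmidt decomposition lets us move powers of $\rho_{AB}$ to $C$. This gives
\begin{align}
\tr_A\{\rho_{AB}^\alpha\}=\tr_{AC}\big\{\rho_C^{-t/2}\ket\psi\bra\psi\rho_C^{-t/2}\big\}=\sum_mp_m\big(d_m^C/p_m^C\big)^t\,\phi_{m,B}.
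\end{align}
The definition of $H^\downarrow_\alpha$ and~\eqref{eq:sibson} now yield
\begin{align}
2^{tH_\alpha^\downarrow(A|B)}=\sum_m2^{t\ell_m^{11}},\qquad
2^{sH_\alpha^\uparrow(A|B)}=\sum_b\Big(\sum_{m\in b}2^{t\ell_m^{01}}\Big)^{s/t}.\label{eq:petzflat}
\end{align}
Next, let $\sigma_B$ be a mixture of the distinct marginals on $B$, in which $\phi_{m,B}$ has weight $q_m>0$. The operator $\sigma_B^{s/2}\rho_{AB}\sigma_B^{s/2}$ has the same nonzero spectrum as the marginal of $\sigma_B^{s/2}\ket\psi$ on $C$, which is $\sum_mp_m(q_m/d_m^B)^s\phi_{m,C}$. Hence
\begin{align}
2^{-t\wD_\alpha(\rho_{AB}\|\id_A\otimes\sigma_B)}=\sum_c\Big(\sum_{m\in c}2^{s(\ell_m^{00}+\log q_m)}\Big)^{t/s}.\label{eq:sandflat}
\end{align}
For $\sigma_B=\rho_B$ we have $\ell^{00}_m+\log q_m=\ell_m^{10}$.

An expression $\frac1\kappa\log\sum_m2^{\kappa x_m}$ with at most $N$ terms is within $(\log N)/|\kappa|$ of $\max_mx_m$ if $\kappa>0$, and of $\min_mx_m$ if $\kappa<0$. Applied to~\eqref{eq:petzflat} and~\eqref{eq:sandflat}, this proves the claim for the types $11$, $01$ and $10$, with error at most $(2|\xi|+1)\log N$. Equal weights $q_m\geq1/N$ in~\eqref{eq:sandflat} give the lower bound for type $00$. The same lower bound for $P^{00}_{A|C}(-\xi)$, where the events are $e_m^*$, gives the upper bound by~\eqref{eq:dual}.
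\end{proof}

The next step is to prescribe events for two observers at once. Fix background values $\eta,\eta'$ with $\eta+\eta'\geq0$. We consider pairs of events of the following two forms:
\begin{align}
e&=(h,r,u,w), & e'&=(h',r,r-w,r-u), && h+h'\geq0;\tag{I}\\
e&=(h,r,0,r), & e'&=(-h-\delta,r-\delta,0,r-\delta), && 0\leq\delta\leq\min\{r,\eta-h\}.\tag{II}
\end{align}
We also allow the mirror image of (II), in which $(e,\eta)$ and $(e',\eta')$ are exchanged. Form (II) is needed only because we include orders at which data-processing fails.

\begin{lemma}\label{lm:build}
Let $(e_1,e_1'),\dots,(e_k,e_k')$, with $k\geq1$, be such pairs, and let $\eta$, $\eta'$ and all heights lie in $[-L,L]$. Then there is a state $\rho_{ABC}$ with $\log|A|\leq L+2+\log(3k+1)$ such that, for all types and all $\xi$,
\begin{align}
P_{A|B}\approx\ext\{\eta,\ell_{e_1},\dots,\ell_{e_k}\}\qquad\text{and}\qquad
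P_{A|C}\approx\ext\{\eta',\ell_{e'_1},\dots,\ell_{e'_k}\},
\end{align}
with errors at most a universal constant times $(|\xi|+1)\log(k+1)$.
\end{lemma}

\begin{proof}
Round $\eta$, $\eta'$, and the numbers $h,h'$ in (I) and $h$ in (II), up to even integers. In (II), then replace $\delta$ by $\min\{\lfloor\delta\rfloor,\eta-h\}$. This preserves the side conditions and changes every parameter by at most $2$, which is within the permitted error.

We construct a pure state on $ABCE$ and apply Lemma~\ref{lm:flat} to it twice. The \emph{first grouping} is $(A,B,CE)$ and the \emph{second grouping} is $(A,C,BE)$. Mirror images of (II) are treated by exchanging $B$ and $C$.

For integers $x,x'$ of equal parity with $x+x'\geq0$, let $\nu(x,x')$ be the following product of maximally entangled qubit pairs. There are $(x+x')/2$ pairs between $A$ and $E$. A further $|x-x'|/2$ pairs join $A$ to $C$ if $x\geq x'$, and to $B$ otherwise. All marginals are normalized projectors, the heights in the two groupings are $x$ and $x'$, and $A$ holds $\max\{x,x'\}$ qubits. We set $\theta:=\nu(\eta,\eta')$.

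\emph{Cores.} To each pair we attach a state $\phi$ with a distinguished branch $\phi^0$. For form (I) we take $\phi=\phi^0=\nu(h,h')$.

For form (II), let $q:=(\eta-h)/2$. Let $W_z$, $z\in\mathbb F_2^{2q}$, be the Pauli operators on $q$ qubits, and let $\Phi$ be the maximally entangled state of two $q$-qubit registers. Let $\mathcal V$ be the set of $\delta$-dimensional subspaces of $\mathbb F_2^{2q}$. As $z\mapsto W_z\otimes\overline W_z$ is a unitary representation, the operator
\begin{align}
\Pi_V:=2^{-\delta}\sum_{z\in V}(W_z)_B\otimes(\overline W_z)_{E_1}
\end{align}
is a projector for every $V\in\mathcal V$. Its rank is $2^{2q-\delta}$, and both of its partial traces are multiples of the identity. With $C=C_1C_2$ and $E=E_1E_2$, define the unit vector
\begin{align}
\ket\chi&:=\sqrt{\frac{2^\delta}{|\mathcal V|}}\sum_{V\in\mathcal V}\Pi_V\ket\Phi_{AB}\ket\Phi_{C_1E_1}\ket{V}_{C_2}\ket V_{E_2}\label{eq:chi1}\\
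&\phantom{:}=\frac1{\sqrt{2^\delta|\mathcal V|}}\sum_z(\id\otimes W_z)\ket\Phi_{AB}\otimes(\id\otimes\overline W_z)\ket\Phi_{C_1E_1}\otimes\sum_{V\ni z}\ket V_{C_2}\ket V_{E_2}.\label{eq:chi2}
\end{align}
By~\eqref{eq:chi1}, $\chi_{BE}$ is a normalized projector of rank $|\mathcal V|2^{2q-\delta}$ and $\chi_C$ is maximally mixed of rank $|\mathcal V|2^q$. In the second grouping, $\chi$ is thus a single branch of height $q-\delta$.

Equation~\eqref{eq:chi2} is a Schmidt decomposition between $AB$ and $CE$. The term $z=0$ has weight $2^{-\delta}$, and all other terms have equal weight. In the first grouping, $\chi$ therefore splits into two branches. The normalized term $z=0$, which we call $\chi^0$, has height $-q$. The remainder, absent if $\delta=0$, has height $\log(4^q-1)-q\in[q-1,q]$. Both branches are maximally mixed on $B$, and they have orthogonal supports on $AB$ and on $CE$. Moreover, $\chi^0$ is a product of maximally entangled pairs and $\chi^0_C=\chi_C$.

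With $g:=(\eta+h)/2$, put $\phi:=\chi\otimes\nu(g,-g)$ and $\phi^0:=\chi^0\otimes\nu(g,-g)$. In the first grouping, $\phi^0$ has height $h$ and the remainder has height in $[\eta-1,\eta]$. In the second grouping, $\phi$ has height $-h-\delta$. The system $A$ holds $q+|g|=\max\{\eta,-h\}\leq L+2$ qubits.

\emph{Assembly.} For a state $\omega$ on $ABCE$, write $\omega^{\to B}$ and $\omega^{\to C}$ for the same vector with the share of $A$ handed to $B$ or to $C$. To each pair we associate three terms:
\begin{align}
\begin{array}{c@{\qquad}l@{\qquad}c@{\qquad}c}
\text{term}&\text{state}&\text{weight for (I)}&\text{weight for (II)}\\[2pt]
1&\phi\otimes\theta^{\to C}\otimes\theta^{\to B}&2^{-r}&2^{-(r-\delta)}\\
2&\phi^{\to C}\otimes\theta\otimes\theta^{\to B}&2^{-u}&1\\
3&(\phi^0)^{\to B}\otimes\theta^{\to C}\otimes\theta&2^{-(r-w)}&1
\end{array}
\end{align}
We add one more term, $\theta$, of weight $1$. The spaces $B$, $C$ and $E$ are direct sums. Within a pair, terms 1 and 2 use the same summand of $B$, terms 1 and 3 use the same summand of $C$, and all three use the same summand of $E$. No other summands are shared. The shares of $A$ are padded with pure qubits to a common size, and $A$ receives a register that labels the $3k+1$ terms. Our state is the superposition of all terms, with squared amplitudes equal to the weights divided by their sum $Z\in[1,3k+1]$.

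In the first grouping we split term 1 of a pair of form (II) into its two branches. Otherwise every term is one branch, so $N\leq4k+1$. Condition (ii) holds because of the label and, for a split term, because of the orthogonality on $AB$ and $CE$.

For condition (i), note that a factor with an arrow is a pure state of $BCE$. Its marginals on $B$ and on $BE$ are normalized projectors, and hence so are those on $CE$ and on $C$. Such a factor contributes height zero. Terms 1 and 2 have the same marginal on $BE$, and all their branches have the same marginal on $B$. The $\phi^0$-branch of term 1 and term 3 have the same marginal on $CE$, and terms 1 and 3 have the same marginal on $C$. All other pairs of marginals are orthogonal.

It remains to read off the events~\eqref{eq:event}. In the first grouping, the $\phi^0$-branch of term 1 has the event
\begin{align}
&\big(h,\ r+\log Z,\ \log Z-\log(2^{-r}+2^{-u}),\ \log(1+2^{w})\big)&&\text{for (I)},\\
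&\big(h,\ r+\log Z,\ \log Z-\log(2^{-(r-\delta)}+1),\ \log(1+2^{r})\big)&&\text{for (II)}.
\end{align}
In the second grouping, term 1 has the event
\begin{align}
&\big(h',\ r+\log Z,\ \log Z-\log(2^{-r}+2^{-(r-w)}),\ \log(1+2^{r-u})\big)&&\text{for (I)},\\
&\big(-h-\delta,\ r-\delta+\log Z,\ \log Z-\log(2^{-(r-\delta)}+1),\ \log(1+2^{r-\delta})\big)&&\text{for (II)}.
\end{align}
These agree with $e$ and $e'$ up to $1+\log Z$ in each entry. The added term has the events $(\eta,\log Z,\log Z,0)$ and $(\eta',\log Z,\log Z,0)$. Every other branch has height within $1$ of $\eta$ in the first grouping, and height $\eta'$ in the second. By~\eqref{eq:harmless}, these other branches do not affect the extremum beyond the permitted error. Lemma~\ref{lm:flat} gives the claim.
\end{proof}

Finally, we need to decompose an admissible $F$ into events. We say that $e$ \emph{fits} $F$ if, for every type, $\ell_e\leq F$ on $\Xi_+$ and $\ell_e\geq F$ on $\Xi_-$. By~\eqref{eq:harmless}, every event of height $\bar F$ fits $F$. Also, $e$ fits $F$ if and only if $e^*$ fits $F^*$. The eight inequalities enter in the following lemma.

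\begin{lemma}\label{lm:tangent}
Let $F$ be $[a,b]$-admissible and fix a type $ij$.
\begin{enumerate}
\item[(a)] Let $\lambda(\xi)=h-\xi r$, with $r\geq0$ and $h\geq\bar F$, satisfy $\lambda\leq F^{ij}$ on $\Xi^{ij}_+$. Then the event $e=(h,r,(1-i)r,(1-j)r)$ fits $F$, and $\ell_e^{ij}=\lambda$.
\item[(b)] For every $\xi_0\in\Xi_+^{ij}$ there is such a line with $h\leq b$ and $\lambda(\xi_0)\geq F^{ij}(\xi_0)-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $\Xi_-$ we have $\ell_e\geq h\geq\bar F\geq F$. Now take a type $i'j'$ and $\xi\in\Xi_+^{i'j'}$. Let $m:=i'(1-i)+j'(1-j)$ count the positions at which $ij$ has a $0$ and $i'j'$ has a $1$, and let $S$ be the entrywise maximum of the two types. Then $\xi+m\in\Xi_+^{ij}$ and
\begin{align}
\ell_e^{i'j'}(\xi)=\lambda(\xi+m)\leq F^{ij}(\xi+m)\leq F^S(\xi)\leq F^{i'j'}(\xi).\label{eq:path}
\end{align}
The middle inequality applies the second half of~\eqref{eq:eight} $m$ times, and the last one uses the first half.

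(b) By continuity, there is $\xi_1>\xi_0$ with $F^{ij}(\xi_1)\geq F^{ij}(\xi_0)-1$. Let $\lambda$ be a supporting line at $\xi_1$. Then $r\geq0$ and $h\geq\lambda(\xi_0)\geq F^{ij}(\xi_1)\geq\bar F$. If $ij\neq00$, then $h=\lambda(0)\leq F^{ij}(0)\leq b$. If $ij=00$, then (P3) gives
\begin{align}
\frac{b-h}{\xi_0}+r\geq\frac{b-F^{00}(\xi_0)}{\xi_0}\geq\frac{b-F^{00}(\xi_1)}{\xi_1}=\frac{b-h}{\xi_1}+r,
\end{align}
and again $h\leq b$.
\end{proof}

We can now prove the converse of Lemma~\ref{lm:nec}. An \emph{entry} consists of an observer ($B$ or $C$), a type $ij$, and a point $\xi\in\Xi_+^{ij}\cup\Xi_-^{ij}$. In particular, its order is not $1$. The value of a pair $(F,G)$ at an entry is $F^{ij}(\xi)$ for observer $B$ and $G^{ij}(\xi)$ for observer $C$.

\begin{theorem}\label{thm:main}
For every list of $k$ entries there is a constant $\Delta$ with the following property. For every $L\geq0$ and every $L$-compatible pair $(F,G)$, there is a state $\rho_{ABC}$ such that $(P_{A|B},P_{A|C})$ and $(F,G)$ differ by at most $\Delta$ at each entry of the list, $|A|$ is a power of two, and $L\leq\log|A|\leq L+\Delta$. One can take $\Delta$ to be a universal constant times $(1+\max|\xi|)\log(k+1)$, with the maximum over the list.
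\end{theorem}

\begin{proof}
Put $\eta:=\bar F$ and $\eta':=\bar G$. For each entry we find a pair $(e,e')$ as in Lemma~\ref{lm:build} such that $e$ fits $F$, $e'$ fits $G$, and $(\ell_e,\ell_{e'})$ is within $1$ of $(F,G)$ at that entry. Since all events fit, the extrema in Lemma~\ref{lm:build} are then within $1$ of $(F,G)$ on the whole list. The theorem follows after enlarging $A$ isometrically. By symmetry, we may assume that the observer of the entry is $B$.

If the entry lies in $\Xi_+$, Lemma~\ref{lm:tangent} provides $e=(h,r,u,w)$ with $h\geq\bar F\geq-\bar G$. We pair it with $e'=(\bar G,r,r-w,r-u)$, which fits $G$. This is a pair of form (I).

If the entry lies in $\Xi_-$, we apply Lemma~\ref{lm:tangent} to $F^*$ at the dual point, whose type we call $T$. This gives a line $\lambda(\xi)=g-\xi r$ below $(F^*)^T$ on $\Xi_+^T$, and an event $f$ of height $g\in[-L,L]$ that fits $F^*$. We set $e:=f^*$ and distinguish three cases.

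First, let $g\leq\bar G$. Then $e$ has height at least $-\bar G$, and we choose $e'$ of height $\bar G$ as before.

Second, let $g>\bar G$ and $T\neq10$. Then~\eqref{eq:compat} holds on all of $\Xi_+^T$, so $\lambda\leq G^T$ there. By Lemma~\ref{lm:tangent}(a), $f$ fits $G$, and $(f^*,f)$ is a pair of form (I).

Third, let $g>\bar G$ and $T=10$, so that $e=(-g,r,0,r)$. The function $\gamma:=G^{10}-\lambda$ is convex on $[0,\infty)$, but~\eqref{eq:compat} gives $\gamma\geq0$ only on $[1,\infty)$. We therefore tilt $\lambda$ about the point $\xi=1$. Let
\begin{align}
\delta:=\max\Big\{0,\ \sup_{0\leq\xi<1}\frac{-\gamma(\xi)}{1-\xi}\Big\}.
\end{align}
For $\xi<1$ we have $G^{10}(\xi)\geq G^{10}(1)\geq\lambda(1)=\lambda(\xi)-(1-\xi)r$, and so $\delta\leq r$. If $r>g-\bar G$, we also have $-\gamma(\xi)\leq g-\bar G-\xi r\leq(1-\xi)(g-\bar G)$. Thus
\begin{align}
\delta\leq\min\{r,\,g-\bar G\}\leq\min\{r,\,\eta+g\}.\label{eq:delta}
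\end{align}
For $\xi<1<\zeta$, convexity and $\gamma(1)\geq0$ give $-\gamma(\xi)/(1-\xi)\leq\gamma(\zeta)/(\zeta-1)$. Since also $\gamma(\zeta)\geq0$, we get $\gamma(\zeta)\geq\delta(\zeta-1)$. The same inequality holds on $[0,1]$ by the definition of $\delta$. In other words,
\begin{align}
(g-\delta)-\xi(r-\delta)\leq G^{10}(\xi)\qquad\text{for all }\xi\geq0.
\end{align}
By~\eqref{eq:delta} and Lemma~\ref{lm:tangent}(a), the event $e':=(g-\delta,r-\delta,0,r-\delta)$ fits $G$. Its height lies in $[\bar G,g]$, and $(e,e')$ is a pair of form (II).
\end{proof}

The constant cannot be zero in general. The entropy $H^\downarrow_\alpha$ has the form $\frac1{1-\alpha}\log\mathbb E[2^{(1-\alpha)Z}]$ for a random variable $Z$, so it is either constant or strictly decreasing in $\alpha$. An admissible $F^{11}$ need not be. Rescaling removes the constant, and we summarize the outcome as follows.

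\begin{theorem}\label{thm:linear}
For every $L$-compatible pair $(F,G)$ there are states $\rho_{A_nB_nC_n}$ with $\frac1n\log|A_n|\to L$ such that $\frac1nP_{A_n|B_n}\to F$ and $\frac1nP_{A_n|C_n}\to G$, uniformly over all orders in Table~\ref{tab}, including $\alpha=1$.

Consequently, a homogeneous linear inequality between $\log|A|$ and finitely many of these entropies of $A$ given $B$ and of $A$ given $C$ holds for all states if and only if it follows from \textup{(P1)--(P3)} and~\eqref{eq:compat}, with $b=-a=\log|A|$.
\end{theorem}

\begin{proof}
As functions of $\alpha$, the members of $F$ and $G$ are continuous and monotone on compact subintervals of $[0,\infty]$. Given $\varepsilon>0$, choose for each of them a finite grid that contains the end points and avoids $\alpha=1$, such that the function varies by at most $\varepsilon$ between neighbouring points. Apply Theorem~\ref{thm:main} to these entries and the $nL$-compatible pair $(nF,nG)$. The entropies are monotone in $\alpha$ as well, so after division by $n$ the error is at most $\varepsilon+\Delta/n$ at every order. Letting $\varepsilon\to0$ slowly with $n$ proves the first statement. An inequality that holds for all states therefore holds for all compatible pairs. The other direction is Lemma~\ref{lm:nec}.
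\end{proof}

Both theorems contain the case of a single observer, because $(F,F^*)$ is $L$-compatible whenever $F$ is $[-L,L]$-admissible. Applied to a purification on $ABCE$, they also describe the pairs $(P_{A|B},P_{A|BE})$, and thus the joint effect of data-processing on all four entropies.

\section{Consequences for Inequalities Between Conditional Entropies}

We first show that nonlinear constraints can only act near the boundary of the region found above. Fix $k$ distinct entries. The values of all compatible pairs at these entries, with $L$ arbitrary, form a convex cone $\mathcal K\subset\mathbb R^k$.

\begin{corollary}
Suppose that no entry has order $0$ or $\infty$. If the cube $Q:=v+[-\Delta-1,\Delta+1]^k$ lies in $\mathcal K$, then $v$ is exactly the vector of entropies of some state.
\end{corollary}

\begin{proof}
Choose finitely many points $x_y\in Q$ and a continuous partition of unity $(q_y)$ on $Q$, such that $q_y(x)>0$ only if $\|x-x_y\|_\infty\leq1$. Let $\rho^y$ be the state that Theorem~\ref{thm:main} provides for $x_y$, with all these states embedded in common spaces. Mix them with probabilities $q_y(x)$, and give a copy of $y$ to both $B$ and $C$. Each entropy $H$ of the mixture satisfies
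\begin{align}
2^{\kappa H}=\sum_yq_y(x)\,2^{\kappa H(\rho^y)},
\end{align}
where $\kappa=1-\alpha$ for a down arrow and $\kappa=(1-\alpha)/\alpha$ for an up arrow~\cite[Ch.~5]{book}. The entropy vector $\Psi(x)$ of the mixture is thus continuous in $x$, and $\|\Psi(x)-x\|_\infty\leq\Delta+1$. By Brouwer's theorem, the map $x\mapsto v+x-\Psi(x)$ of $Q$ into itself has a fixed point, at which $\Psi(x)=v$.
\end{proof}

The cone $\mathcal K$ has interior points, and the corollary applies to all large multiples of each of them. To see this, suppose that a linear form vanishes on $\mathcal K$. Apply Lemma~\ref{lm:build} to one pair of form (I) with $\eta=0$ and $\eta'=h'=L$, and rescale. The terms of observer $B$ then give a combination of the functions $e\mapsto\ext\{0,\ell_e^{ij}(\xi)\}$ that does not depend on $e$. These functions have their kinks on distinct hyperplanes, so all coefficients vanish. The same holds for observer $C$.

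Next we make the joint range explicit at a single order.

\begin{corollary}
Let $\alpha\in[\frac12,1)$, $L=\log|A|$, and $d^{T}:=L-P^{T}_{A|B}(\xi)$. Then, with $S,T$ as in \textup{(P2)},
\begin{align}
\alpha\,d^S\leq d^T\leq d^S,\qquad\frac{\alpha}{2-\alpha}\,d^{11}\leq d^{00},\qquad d^{11}\leq2L.\label{eq:fixed}
\end{align}
Conversely, any numbers $L,d^{00},d^{10},d^{01},d^{11}$ that satisfy~\eqref{eq:fixed} are attained by a state up to an additive constant depending only on $\alpha$.
\end{corollary}

\begin{proof}
By (P1) and (P3), the ratio $(L-P^T_{A|B}(\xi))/\xi$ is non-increasing for every type. If $S$ arises from $T$ by changing $m$ zeros to ones, then (P2) gives $d^S\leq L-P^T_{A|B}(\xi+m)\leq(1+m/\xi)\,d^T$. Since $1+1/\xi=1/\alpha$ and $1+2/\xi=(2-\alpha)/\alpha$, this proves the bounds that involve $\alpha$. The others are part of (P2) and (P3).

For the converse, note that~\eqref{eq:fixed} forces $d^{ij}\geq0$. For each type $ij$ take the event $(L,r,(1-i)r,(1-j)r)$ with $r=d^{ij}/\xi$. With $m$ as in~\eqref{eq:path}, its lines satisfy $L-\ell^{i'j'}(\xi)=(1+m/\xi)\,d^{ij}\geq d^{i'j'}$, with equality for $i'j'=ij$. Now apply Lemma~\ref{lm:build} with $\eta=-L$ and $\eta'=h'=L$.
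\end{proof}

The two bounds $\alpha d^S\leq d^T$ that compare a Petz with a sandwiched entropy are those of Iten, Renes and Sutter~\cite{irs17}. For $\alpha\in[\frac12,1)$ they are thus asymptotically optimal, and they already follow from (P1)--(P3).

Our last application in this section concerns orders without data-processing. By~\eqref{eq:sibson}, data-processing for $H^\uparrow_\alpha$ with $1\leq\alpha\leq2$ is the Minkowski inequality of Carlen and Lieb~\cite{carlenlieb}, which is~\eqref{eq:mink} below without the dimension factor. They showed that the underlying convexity fails for $\alpha>2$.

\begin{corollary}\label{cor:mink}
For $2<\alpha<\infty$ and every state $\rho_{ABE}$,
\begin{align}
\tr\Big\{\big(\tr_A\{\rho_{AB}^\alpha\}\big)^{1/\alpha}\Big\}\leq|A|^{2-\frac4\alpha}\,\tr\Big\{\big(\tr_A\{\rho_{ABE}^\alpha\}\big)^{1/\alpha}\Big\}.\label{eq:mink}
\end{align}
The exponent of $|A|$ cannot be lowered, even if a prefactor depending on $\alpha$ is allowed.
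\end{corollary}

\begin{proof}
Let $L=\log|A|$. Concavity of $P^{01}_{A|B}$ on $[-2,-1]$ gives
\begin{align}
H_\alpha^\uparrow(A|B)\geq\frac{1}{\alpha-1}H_2^\uparrow(A|B)+\frac{\alpha-2}{\alpha-1}H^\uparrow_\infty(A|B).\label{eq:beyond}
\end{align}
We insert $H_2^\uparrow(A|B)\geq H_2^\uparrow(A|BE)\geq H_\alpha^\uparrow(A|BE)$ and use that all entropies lie in $[-L,L]$. The result is $H^\uparrow_\alpha(A|BE)-H^\uparrow_\alpha(A|B)\leq2L\frac{\alpha-2}{\alpha-1}$, which is~\eqref{eq:mink}.

For optimality, let $G\equiv-L$, and let $F\equiv L$ except that
\begin{align}
F^{01}(\xi)=L\min\{1,-2\xi-3\}\qquad\text{on }\Xi_-^{01}.\label{eq:extremal}
\end{align}
The exception only affects $\xi\in(-2,-1]$, where $F^{01}$ enters (P2) only as the smaller side and does not enter~\eqref{eq:compat}. So $(F,G)$ is $L$-compatible. Take the state from Theorem~\ref{thm:main} and let $E$ purify it. Up to errors independent of $L$, we have $H^\uparrow_\alpha(A|B)=L-2L\frac{\alpha-2}{\alpha-1}$ and $H^\uparrow_\alpha(A|BE)=-\wH^\downarrow_{1/\alpha}(A|C)=L$. Now let $L\to\infty$.
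\end{proof}

\section{Completeness of the Entropic Uncertainty Relations}

Let $X$ and $Y$ be the outcomes of two measurements $\{M_x\}$ and $\{N_y\}$ on the first part of a tripartite state. We normalize their overlap as in~\cite{coles12}, that is, $c:=\max_{x,y}\|\sqrt{M_x}\sqrt{N_y}\|^2$. The three uncertainty relations of~\cite[Cor.~5]{tbh}, which are instances of~\cite[Thm.~1]{coles12}, read
\begin{align}
P^{ij}_{X|B}(\xi)+P^{ji}_{Y|C}(-\xi-i-j)\geq\log\frac1c\qquad\text{whenever }|\xi+j|\geq1.\label{eq:ur}
\end{align}
For two mutually unbiased bases in dimension $d$, the right-hand side is $\log d$, and both profiles are $[0,\log d]$-admissible by Lemma~\ref{lm:nec}. Up to a constant, there are no further constraints.

\begin{corollary}\label{cor:ur}
Fix a finite list of entries, with $\Delta$ as in Theorem~\ref{thm:main}. Let $F$ and $G$ be $[0,L]$-admissible, with $F^{ij}(\xi)+G^{ji}(-\xi-i-j)\geq L$ whenever $|\xi+j|\geq1$. Then there are a tripartite state and two mutually unbiased bases, in a dimension $d$ with $L\leq\log d\leq L+2\Delta$, such that $(P_{X|B},P_{Y|C})$ and $(F,G)$ differ by at most $2\Delta$ on the list.
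\end{corollary}

\begin{proof}
The pair $(F-\frac L2,G-\frac L2)$ is $\frac L2$-compatible. Let $\rho_{ABC}$ be the state from Theorem~\ref{thm:main}, where $A$ consists of $n\in[\frac L2,\frac L2+\Delta]$ qubits. We convert it with a form of Cerf's Pauli cloning machine~\cite{cerf00}; see also~\cite{cw05} for the use of Pauli encodings in uncertainty relations.

Let $W_x$, $x\in\mathbb F_2^{2n}$, be the Hermitian Pauli operators, so that $W_yW_xW_y=(-1)^{[x,y]}W_x$ for the symplectic form $[\cdot,\cdot]$. Let $\hat A$ be a copy of $A$, and let $K$ have dimension $d=4^n$. The bases $\ket x$ and $\ket{\hat y}:=2^{-n}\sum_x(-1)^{[x,y]}\ket x$ of $K$ are mutually unbiased. We apply to $\rho_{ABC}\otimes\pi_{\hat A}$ the isometry
\begin{align}
U:=2^{-n}\sum_x\ket x_K\otimes(W_x)_A\otimes(W_x)_{\hat A}=2^{-n}\sum_y\ket{\hat y}_K\otimes(W_y\otimes W_y)\,\mathrm{SWAP}_{A\hat A}.
\end{align}
The second expression follows from $\mathrm{SWAP}=2^{-n}\sum_xW_x\otimes W_x$. The measured system is $K$, the first observer holds $AB$, and the second holds $\hat AC$. The two post-measurement states are
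\begin{align}
\omega_{XAB}=4^{-n}\sum_x\ket x\bra x\otimes W_x\rho_{AB}W_x,\qquad
\omega_{Y\hat AC}=4^{-n}\sum_y\ket y\bra y\otimes W_y\rho_{AC}W_y.
\end{align}

We claim that $P_{X|AB}=P_{A|B}+n$. For both divergences, the value at $(\omega_{XAB},\id_X\otimes\pi_A\otimes\sigma_B)$ equals the value at $(\rho_{AB},\id_A\otimes\sigma_B)$ minus $n$. Since $\omega_{AB}=\pi_A\otimes\rho_B$, this settles the down arrows. For $\wH_\alpha^\uparrow$, consider the channel that shifts $x$ by a uniformly random $z$ and applies $W_z$ to $A$. It fixes $\omega_{XAB}$ and maps $\id_X\otimes\sigma_{AB}$ to $\id_X\otimes\pi_A\otimes\sigma_B$, so by data-processing the supremum may be restricted to operators of this form. For $H^\uparrow_\alpha$, insert $\tr_X\{\omega_{XAB}^\alpha\}=4^{n(1-\alpha)}\pi_A\otimes\tr_A\{\rho_{AB}^\alpha\}$ into~\eqref{eq:sibson}. In the same way $P_{Y|\hat AC}=P_{A|C}+n$, and the corollary follows.
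\end{proof}

By the rescaling in Theorem~\ref{thm:linear}, every linear relation between the entropies in $P_{X|B}$, those in $P_{Y|C}$, and $\log d$ that holds for all states and all pairs of mutually unbiased bases is a consequence of~\eqref{eq:ur} and Lemma~\ref{lm:nec}. The choice $G=L+F^*$ shows that $[0,L]$-admissibility is likewise a complete description for a single classical-quantum state.

The third duality holds for all $\alpha\in[0,\infty]$, whereas the corresponding uncertainty relation was derived in~\cite{tbh} only for $\alpha\leq2$. We close by showing that this restriction is necessary, and what takes the place of the relation for larger orders.

\begin{corollary}
For $\alpha\in[2,\infty]$, every tripartite state and any two measurements,
\begin{align}
H_\alpha^\uparrow(X|B)+\wH^\downarrow_{1/\alpha}(Y|C)\geq\frac1{\alpha-1}\log\frac1c.
\end{align}
The coefficient $1/(\alpha-1)$ cannot be increased, even for mutually unbiased bases and even if an additive constant depending on $\alpha$ is allowed.
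\end{corollary}

\begin{proof}
All entropies involved are non-negative by Lemma~\ref{lm:nec}. By~\eqref{eq:beyond} and monotonicity in the order, the left-hand side is at least $\frac1{\alpha-1}\big(H_2^\uparrow(X|B)+\wH^\downarrow_{1/2}(Y|C)\big)$, and~\eqref{eq:ur} applies. For optimality, replace the pair $(F,G)$ from the proof of Corollary~\ref{cor:mink} by $\big(\frac12(F+L),\frac12(G+L)\big)$. This pair satisfies the assumptions of Corollary~\ref{cor:ur}, and its two relevant values are $L/(\alpha-1)$ and $0$.
\end{proof}

\appendix

\section{Convexity and Dimension Bounds}\label{app}

We use two known properties of the divergences. First, both are non-negative when their arguments are states. Second, $(\alpha-1)D_\alpha$ and $(\alpha-1)\wD_\alpha$ are convex in $\alpha\in(0,\infty)$. Both properties are inherited from the classical R\'enyi divergence. Indeed, $D_\alpha(\rho\|\sigma)$ is the classical divergence between $r_x|\langle x|y\rangle|^2$ and $s_y|\langle x|y\rangle|^2$, where $\rho=\sum_xr_x\ket x\bra x$ and $\sigma=\sum_ys_y\ket y\bra y$. Moreover, for every $\alpha>0$,
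\begin{align}
\wD_\alpha(\rho\|\sigma)=\lim_{n\to\infty}\frac1nD_\alpha\big(\mathcal M_n[\rho^{\otimes n}]\,\big\|\,\sigma^{\otimes n}\big),
\end{align}
where $\mathcal M_n$ is the pinching by the spectral projectors of $\sigma^{\otimes n}$~\cite{ht16,book}.

\begin{proof}[Proof of Lemma~\ref{lm:nec}]
Property (P2) is~\cite[Fig.~1 and Cor.~4]{tbh}. For~\eqref{eq:compat}, let $E$ purify $\rho_{ABC}$. Then $P^*_{A|B}=P_{A|CE}$, which is at most $P_{A|C}$ wherever data-processing holds.

We turn to (P1). If $f$ is convex, then $y\mapsto yf(1-1/y)$ is convex for $y>0$ and concave for $y<0$. With $y=\xi+1=1/(1-\alpha)$, it follows that $-D_\alpha$ and $-\wD_\alpha$ are convex in $\xi>0$ and concave in $\xi<-1$. This covers the down arrows. A supremum of convex functions is convex, which covers the up arrows for $\xi>0$. Their concavity on $\Xi_-$ follows from~\eqref{eq:dual}. Continuity holds by convexity or concavity for $\xi>0$ and $\xi<-1$, and by definition at $\xi=0$ and $\xi=-1$. As $\alpha\to1$, both divergences tend to the relative entropy~\cite{lennert13,wilde13}. The down-arrow entropies thus tend to the conditional von Neumann entropy, and by (P2) so do the up-arrow entropies.

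For (P3), write $\id_A=|A|\pi_A$. Non-negativity of the divergences bounds every entropy by $L$ from above, and~\eqref{eq:dual} gives the lower bound $-L$. For positive definite $\sigma_B$, the function $\xi\mapsto L+\wD_\alpha(\rho_{AB}\|\id_A\otimes\sigma_B)$ is non-negative and concave on $(0,\infty)$, so its ratio to $\xi$ is non-increasing. Taking the infimum over $\sigma_B$ proves the first monotonicity statement. The second is its dual.

Finally, let $\rho_{AB}=\sum_x\ket x\bra x\otimes\rho_x$. Then $\rho_{AB}\leq\id_A\otimes\rho_B$, so $\wH_\infty^\downarrow(A|B)\geq0$. The functional $M\mapsto\tr\{M^p\}$ is subadditive on positive operators for $0<p\leq1$~\cite{mccarthy}. Hence $\tr\{(\sum_x\rho_x^\alpha)^{1/\alpha}\}\leq1$ for $\alpha>1$, and $H^\uparrow_\infty(A|B)\geq0$. By (P1) and (P2), the whole profile is non-negative.

It remains to show that $P^{00}_{A|B}(-\xi)/\xi$ is non-increasing for $\xi\geq1$. Choose a purification $\sum_x\ket x_A\ket x_{A'}\ket{\psi_x}_{BR'}$ and put $R=A'R'$. Then $\rho_{AR}$ is supported on $\Pi:=\sum_x\ket{xx}\bra{xx}_{AA'}$, and $\hat\sigma:=\Pi(\id_A\otimes\sigma_R)\Pi$ is a state for every state $\sigma_R$. For $\alpha\in[\frac12,1)$, pinching with $\{\Pi,\id-\Pi\}$ gives $\wD_\alpha(\rho_{AR}\|\id_A\otimes\sigma_R)\geq\wD_\alpha(\rho_{AR}\|\hat\sigma)$. Equality holds if $\sigma_R$ is classical on $A'$, and dephasing $A'$ does not change $\hat\sigma$. Together with~\eqref{eq:dual}, this shows that
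\begin{align}
P^{00}_{A|B}(-\xi)=\inf_{\sigma_R>0}\wD_\alpha(\rho_{AR}\|\hat\sigma).
\end{align}
The right-hand side is again an infimum of non-negative concave functions of $\xi\in(0,\infty)$, and the claim follows as before.
\end{proof}

\begin{thebibliography}{99}

\bibitem{book} M.~Tomamichel, \emph{Quantum Information Processing with Finite Resources} (Springer, 2016), arXiv:1504.00233.

\bibitem{review} R.~Rubboli, B.~Regula, M.~Berta, L.~Lami, and M.~Tomamichel, \emph{Entropic measures of quantum information}, arXiv:2611.08254.

\bibitem{petz86} D.~Petz, \emph{Quasi-entropies for finite quantum systems}, Rep. Math. Phys. \textbf{23}, 57 (1986).

\bibitem{lennert13} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and M.~Tomamichel, \emph{On quantum R\'enyi entropies: a new generalization and some properties}, J. Math. Phys. \textbf{54}, 122203 (2013).

\bibitem{wilde13} M.~M.~Wilde, A.~Winter, and D.~Yang, \emph{Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy}, Commun. Math. Phys. \textbf{331}, 593 (2014).

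\bibitem{tbh} M.~Tomamichel, M.~Berta, and M.~Hayashi, \emph{Relating different quantum generalizations of the conditional R\'enyi entropy}, J. Math. Phys. \textbf{55}, 082206 (2014), arXiv:1311.3887.

\bibitem{tcr09} M.~Tomamichel, R.~Colbeck, and R.~Renner, \emph{A fully quantum asymptotic equipartition property}, IEEE Trans. Inf. Theory \textbf{55}, 5840 (2009).

\bibitem{beigi13} S.~Beigi, \emph{Sandwiched R\'enyi divergence satisfies data processing inequality}, J. Math. Phys. \textbf{54}, 122202 (2013).

\bibitem{coles12} P.~J.~Coles, R.~Colbeck, L.~Yu, and M.~Zwolak, \emph{Uncertainty relations from simple entropic properties}, Phys. Rev. Lett. \textbf{108}, 210405 (2012).

\bibitem{irs17} R.~Iten, J.~M.~Renes, and D.~Sutter, \emph{Pretty good measures in quantum information theory}, IEEE Trans. Inf. Theory \textbf{63}, 1270 (2017), arXiv:1608.08229.

\bibitem{rgt24} R.~Rubboli, M.~M.~Goodarzi, and M.~Tomamichel, \emph{Quantum conditional entropies from convex trace functionals}, arXiv:2410.21976.

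\bibitem{gbt26} M.~M.~Goodarzi, Y.~Bao, and M.~Tomamichel, \emph{Sharp data-processing region for quantum conditional R\'enyi entropies}, arXiv:2609.31350.

\bibitem{harremoes09} P.~Harremo\"es, \emph{Joint range of R\'enyi entropies}, Kybernetika \textbf{45}, 901 (2009).

\bibitem{sakai17} Y.~Sakai and K.~Iwata, \emph{Sharp bounds on Arimoto's conditional R\'enyi entropies between two distinct orders}, in Proc. IEEE ISIT (2017).

\bibitem{lmw13} N.~Linden, M.~Mosonyi, and A.~Winter, \emph{The structure of R\'enyi entropic inequalities}, Proc. R. Soc. A \textbf{469}, 20120737 (2013).

\bibitem{carlenlieb} E.~A.~Carlen and E.~H.~Lieb, \emph{A Minkowski type trace inequality and strong subadditivity of quantum entropy}, Amer. Math. Soc. Transl. Ser.~2 \textbf{189}, 59 (1999); part II, Lett. Math. Phys. \textbf{83}, 107 (2008).

\bibitem{bft17} M.~Berta, O.~Fawzi, and M.~Tomamichel, \emph{On variational expressions for quantum relative entropies}, Lett. Math. Phys. \textbf{107}, 2239 (2017).

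\bibitem{dupuis15} F.~Dupuis, \emph{Chain rules for quantum R\'enyi entropies}, J. Math. Phys. \textbf{56}, 022203 (2015).

\bibitem{frank13} R.~L.~Frank and E.~H.~Lieb, \emph{Monotonicity of a relative R\'enyi entropy}, J. Math. Phys. \textbf{54}, 122201 (2013).

\bibitem{cerf00} N.~J.~Cerf, \emph{Pauli cloning of a quantum bit}, Phys. Rev. Lett. \textbf{84}, 4497 (2000).

\bibitem{cw05} M.~Christandl and A.~Winter, \emph{Uncertainty, monogamy, and locking of quantum correlations}, IEEE Trans. Inf. Theory \textbf{51}, 3159 (2005).

\bibitem{ht16} M.~Hayashi and M.~Tomamichel, \emph{Correlation detection and an operational interpretation of the R\'enyi mutual information}, J. Math. Phys. \textbf{57}, 102201 (2016).

\bibitem{mccarthy} C.~A.~McCarthy, \emph{$c_p$}, Israel J. Math. \textbf{5}, 249 (1967).

\end{thebibliography}

\end{document}
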